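\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interpolating Bandits with a Horizon-free Context Distribution:\\ The Regret Exponents $6/7$ and $4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explore-then-commit (EtC) with the minimum-norm interpolator is known to have polynomially sublinear regret in infinite-dimensional contextual bandits whose covariance changes with the horizon $T$. We ask what it can achieve when one context distribution must serve all horizons, and we determine the best exponent. For contexts of bounded kurtosis, which include sub-Gaussian contexts, regret $O(T^{6/7})$ is impossible for every distribution and every choice of exploration lengths. Yet for any $\omega(T)\to\infty$, some fixed Gaussian distribution gives $O(T^{6/7}\omega(T))$. Without the kurtosis condition, the best exponent is $4/5$. This covers all distributions with a finite second moment when the arms have independent contexts, and all continuous strictly positive definite kernels on compact domains. The main tool is a distribution-free lower bound on the width of double-descent peaks. It also shows that $1/3$ is the best error exponent for interpolating a subsample of optimal size, over all fixed feature distributions.
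\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner sees a feature vector for each of $K$ arms, pulls one arm, and receives a noisy linear reward \citep{li2010}. When the number of features $p$ exceeds the horizon $T$, some structure is needed, and the usual choice is sparsity \citep{hao2020}. \citet{ki2023} showed that benign overfitting \citep{bllt2020} can take its place. Their explore-then-commit (EtC) algorithm pulls each arm $N$ times, fits the minimum-norm interpolator, and then plays greedily. For covariance eigenvalues $\lambda_k=k^{-(1+T^{-a})}$, they bound its regret by $\tilde O(T^{(2+a)/3}+T^{1-a/2})$. \citet{iki2025} carried the method over to high-dimensional kernel models.

In these polynomial bounds, the context distribution changes with $T$. A learner who decides to run for longer, however, usually faces the same contexts, and what is known about fixed distributions is discouraging. The spectrum $k^{-\alpha}\log^{-\beta}(k+1)$ is benign only if $\alpha=1$ and $\beta>1$ \citep{bllt2020}. Laplace kernel interpolation is inconsistent in fixed odd dimension \citep{rz2019}. For a large class of kernels the error is $\Omega(N^{-\epsilon})$ for every $\epsilon>0$ \citep{lzl2023}. These results suggest nearly linear regret.

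They leave room for something better, because EtC chooses its own sample size. The error of an interpolator can rise and fall many times as $N$ grows \citep{lrz2020,bm2022}, and EtC may stop between two peaks. We therefore ask: \emph{how small can the regret of EtC be, at all horizons, for a single infinite-dimensional context distribution?}

We answer this with matching bounds. First, for contexts of bounded kurtosis, the best exponent is $6/7$ (Theorems \ref{thm:up67} and \ref{thm:low67}). So polynomially sublinear regret survives, but no fixed sub-Gaussian distribution reproduces the rates above for $2/7<a<4/7$. Second, without the kurtosis condition, the best exponent is $4/5$ (Theorems \ref{thm:up45} and \ref{thm:low45}). Third, we prove two lower bounds on interpolation that are of separate interest. One extends the effective-rank bound of \citet{bllt2020} to dependent coordinates with four moments (Theorem \ref{thm:var}). The other bounds the width of the peaks for every distribution (Theorem \ref{thm:width}).

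\section{Preliminary}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\E[Y;\mG]=\E[Y\mathbf 1_{\mG}]$. The Frobenius norm is $\|\cdot\|_F$, and $\Phi$ is the standard normal distribution function. An integer is \emph{dyadic} if it is a power of two. The notation $\tilde O$ hides powers of $\log T$. Positive constants $c,C$ may depend on the context distribution, $K$ and the noise level, but never on the horizon or the sample size.

\subsection{Problem Setup}
Fix $K\ge2$ and a separable Hilbert space $\mH$. The tuples of contexts $(X^{(1)}(t),\dots,X^{(K)}(t))\in\mH^K$ are i.i.d.\ over rounds, and every $X^{(i)}(t)$ has law $\mu$. The dependence among arms is arbitrary unless stated otherwise. \emph{The law of the contexts does not depend on $T$.} Pulling arm $I(t)$ gives the reward $\ip{X^{(I(t))}(t)}{\theta^{(I(t))}}+\xi(t)$, where $\|\theta^{(i)}\|\le1$ and the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The regret is
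\[
\E\sum_{t=1}^T\Big(\max_{i\in[K]}\ip{X^{(i)}(t)}{\theta^{(i)}}-\ip{X^{(I(t))}(t)}{\theta^{(I(t))}}\Big).
\]
Let $x_0,x_1,\dots$ be i.i.d.\ with law $\mu$. We assume throughout that the covariance exists and that samples of every size can be interpolated.

\begin{assumption}\label{as:basic}
$\E\|x_0\|^2<\infty$, and $x_0,x_1,\dots$ are almost surely linearly independent.
\end{assumption}

\subsection{Effective Ranks}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma=\E x_0x_0^\top$. There are infinitely many of them. Following \citet{bllt2020} and \citet{ki2023}, put
\[
\tau_k=\sum_{i>k}\lambda_i,\qquad r_k=\frac{\tau_k}{\lambda_{k+1}},\qquad R_k=\frac{\tau_k^2}{\sum_{i>k}\lambda_i^2},\qquad k_N^*=\min\{k\ge0:r_k\ge N\}.
\]
The truncated effective variance is $V_N=1\wedge(k_N^*/N+N/R_{k_N^*})$, with $V_N=1$ if $k_N^*=\infty$.

\section{Explore-then-Commit and Interpolation Weights}

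EtC pulls the arms in turn until each has $N$ samples. From the contexts $\bX^{(i)}$ and rewards $\mathbf Y^{(i)}$ of arm $i$, it computes
\[
\hat\theta^{(i)}=\bX^{(i)\top}\big(\bX^{(i)}\bX^{(i)\top}\big)^{-1}\mathbf Y^{(i)}.
\]
In each later round it pulls an arm with the largest score $\ip{X^{(i)}(t)}{\hat\theta^{(i)}}$. Let $\Reg(T,N)$ be the supremum of its regret over the parameters, and let
\[
\Reg^*(T)=\min_{1\le N\le T/K}\Reg(T,N).
\]
Thus $N$ may be tuned with full knowledge of $T$ and the context distribution.

Let $\bX$ have rows $x_1,\dots,x_N$, and regard $x_0$ as a test context. Its \emph{weights} and its squared distance to the span of the sample are
\[
w_N=(\bX\bX^\top)^{-1}\bX x_0,\qquad s_N=\|x_0-\bX^\top w_N\|^2=\min_{w\in\R^N}\|x_0-\bX^\top w\|^2,
\]
with $s_0=\|x_0\|^2$. If $\xi\in\R^N$ is the noise in the sample, the prediction error is
\begin{equation}\label{eq:err}
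\ip{x_0}{\hat\theta-\theta}=\ip{w_N}{\xi}-\ip{x_0-\bX^\top w_N}{\theta}.
\end{equation}
The next lemma reduces the regret to these quantities.

\begin{lemma}\label{lem:reg}
(a) Let $\mG$ be an event determined by $x_0,\dots,x_N$. Suppose that $\mu$ has bounded support or that $\mG$ does not involve $x_0$. Then
\[
\Reg(T,N)\le CN+CT\big(\E[\|w_N\|+\sqrt{s_N};\mG]+\Pr(\mG^c)\big).
\]
(b) Let $A\subset\mH\setminus\{0\}$ be compact. If $X^{(1)}(t)$ and $X^{(2)}(t)$ are independent, $A=\mH$ is also allowed. There is $c_A>0$ such that, for all $T$, $N$ and $\Delta\in(0,1]$,
\[
\Reg(T,N)\ge c_A\big(N+T\Delta\,\Pr(x_0\in A,\ \|w_N\|\ge\Delta)\big).
\]
\end{lemma}

Full proofs of all results are in Appendices \ref{app:risk} and \ref{app:etc}.

\section{Theory under Bounded Kurtosis}

\subsection{Assumption}
\begin{assumption}\label{as:kurt}
For some $\kappa\ge1$ and all $u\in\mH$, $\E\ip{x_0}{u}^4\le\kappa\,(\E\ip{x_0}{u}^2)^2$.
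\end{assumption}
This follows from the sub-Gaussian assumption of \citet{ki2023}. It does not require independent coordinates.

\subsection{Estimation Error}
A spectrum with widely separated levels has long ranges of good sample sizes.

\begin{proposition}\label{prop:gauss}
Let $\omega\ge1$ be nondecreasing and unbounded. Put $m_1=2$ and choose integers $m_{j+1}\ge m_j^3$ with $\omega(m_{j+1}^{3/4})\ge m_j$. Let $\mu$ be the centered Gaussian law whose covariance has the eigenvalue $m_j^{-2}$ with multiplicity $m_j$, for each $j\ge1$. If $8m_j\le N\le m_{j+1}/16$, there is an event $\mG$ determined by $\bX$ such that
\begin{equation}\label{eq:gauss}
\Pr(\mG^c)+\E[\|w_N\|^2+s_N;\mG]\le C\Big(\frac{m_j}{N}+\frac{N}{m_{j+1}}\Big).
\end{equation}
For every large $n$, some such pair $(j,N)$ has $N\le n$ and makes the right side at most $C\omega(n)n^{-1/3}$.
\end{proposition}

In the other direction, four moments suffice for the effective variance to be a lower bound.

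\begin{theorem}\label{thm:var}
Suppose Assumption \ref{as:kurt}. There is $c\in(0,1]$ such that, for all $N\ge1$,
\[
\Pr(\|w_N\|^2\ge cV_N)\ge\frac1{8\kappa}.
\]
For $N>\max\{r_0,2C_0\kappa\}$, where $C_0$ is an absolute constant, $c$ can be taken to depend only on $\kappa$.
\end{theorem}

\subsection{Regret Bound}
\begin{theorem}\label{thm:up67}
The Gaussian law of Proposition \ref{prop:gauss} satisfies $\Reg^*(T)=O(T^{6/7}\omega(T))$.
\end{theorem}

\begin{proof}[Proof sketch]
The variance peaks near $N=m$ for each multiplicity $m$. Up to a factor from the previous level, it is $1/N+N/m$ before the peak and $m/N$ after it. Stopping before the peak costs $Tm^{-1/4}$, and stopping after it costs $(T^2m)^{1/3}$. The smaller of the two is at most $T^{6/7}$.
\end{proof}

\subsection{Matching Lower Bound}
The factor $\omega$ can grow arbitrarily slowly, but no distribution removes it.

\begin{theorem}\label{thm:low67}
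Every $\mu$ satisfying Assumption \ref{as:kurt} has
\[
\limsup_{T\to\infty}\ \Reg^*(T)/T^{6/7}=\infty.
\]
\end{theorem}

\begin{proof}[Proof sketch]
By Theorem \ref{thm:var}, regret $O(T^{6/7})$ would give, for every large $n$, some $k\le n/2$ with $R_k\ge cnk$. Then $\log(\tau_k/\tau_n)=O(k^{-1/2})$. These losses are summable over dyadic ranges of $k$, which contradicts $\tau_n\to0$.
\end{proof}

The limit superior is necessary. At $T=\lceil m_{j+1}^{3/4}\rceil$, the choice $N=\lfloor m_{j+1}^{1/2}\rfloor$ in \eqref{eq:gauss} and Lemma \ref{lem:reg}(a) give regret $O(T^{2/3}\omega(T))$.

\section{Theory for General Context Distributions}

\subsection{Estimation Error}
We now drop Assumption \ref{as:kurt} and replace the spectrum by two other quantities:
\[
U_N=\E\big[1\wedge\|w_N\|^2\big],\qquad D(a,b)=\E[1-s_b/s_a]\quad(0\le a\le b).
\]
By \eqref{eq:err}, the mean squared prediction error is at least $\sigma^2U_N$ for every $\theta$. The truncation matters for bandits, where one huge prediction costs only one bad round. The quantity $D(a,b)$ is the fraction of the remaining squared distance that is removed between sample sizes $a$ and $b$.

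\begin{theorem}[Width of the peaks]\label{thm:width}
For all $m,N\ge1$,
\[
U_N\ \ge\ \frac{D(m,2m)}{250}\,\min\Big\{\frac Nm,\frac mN\Big\}.
\]
Moreover, $\sum_{m\ \mathrm{dyadic}}D(m,2m)=\infty$.
\end{theorem}

Thus, whenever the span of the sample approaches the test context, the variance has a peak whose sides have slope at most one on a log--log plot. By \eqref{eq:gauss}, neither slope can be improved.

\begin{proof}[Proof sketch]
A small $U_N$ makes two families of unit vectors nearly orthogonal on average. One is the dual basis of the sample, which controls $D(m,N)$ for $m<N$. The other consists of the residuals of fresh contexts, which control $D(N,m)$ for $m>N$. A single matrix inequality handles both.
\end{proof}

\begin{corollary}\label{cor:third}
Every $\mu$ has $\limsup_{n\to\infty}n^{1/3}\min_{N\le n}U_N=\infty$. The Gaussian law of Proposition \ref{prop:gauss} has $\min_{N\le n}U_N=O(\omega(n)n^{-1/3})$.
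\end{corollary}

\subsection{Regret Bound}
Gaussian contexts therefore have the best exponent for the squared error. For regret they do not, because it is cheaper to make large errors rarely than to make small errors in every round.

\begin{theorem}\label{thm:up45}
There is a law $\mu$, with compact support excluding the origin, such that $\Reg^*(T)=\tilde O(T^{4/5})$.
\end{theorem}

\begin{proof}[Proof sketch]
The contexts are indexed by paths in a tree. Before a peak, the new level of the tree matters mainly to the few test contexts that share a node with a sample. After the peak, a few contexts with large coordinates determine that level and absorb most of its variance.
\end{proof}

\subsection{Matching Lower Bound}
\begin{theorem}\label{thm:low45}
Suppose that $X^{(1)}(t)$ and $X^{(2)}(t)$ are independent, or that $\mu$ has compact support excluding the origin. Then
\[
\limsup_{T\to\infty}\ \Reg^*(T)\,(\log T)^2/T^{4/5}=\infty.
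\]
\end{theorem}

The second case includes kernel interpolation with any continuous strictly positive definite kernel on a compact metric space and any nonatomic input law. Indeed, the feature map is continuous and sends distinct inputs to linearly independent vectors. The example in Theorem \ref{thm:up45} is of this form.

\begin{thebibliography}{99}
\bibitem[Bartlett et~al.(2020)]{bllt2020} P.~Bartlett, P.~Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117(48), 2020.
\bibitem[Bodin and Macris(2022)]{bm2022} A.~Bodin and N.~Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.
\bibitem[Chen et~al.(2021)]{cmbk2021} L.~Chen, Y.~Min, M.~Belkin, and A.~Karbasi. Multiple descent: Design your own generalization curve. \emph{NeurIPS}, 2021.
\bibitem[Davidson and Szarek(2001)]{ds2001} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
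\bibitem[Haas et~al.(2023)]{hhls2023} M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem[Hao et~al.(2020)]{hao2020} B.~Hao, T.~Lattimore, and M.~Wang. High-dimensional sparse linear bandits. \emph{NeurIPS}, 2020.
\bibitem[Holzm\"uller(2021)]{h2021} D.~Holzm\"uller. On the universality of the double descent peak in ridgeless regression. \emph{ICLR}, 2021.
\bibitem[Iwazaki et~al.(2025)]{iki2025} S.~Iwazaki, J.~Komiyama, and M.~Imaizumi. High-dimensional nonparametric contextual bandit problem. arXiv:2505.14102, 2025.
\bibitem[Komiyama and Imaizumi(2023)]{ki2023} J.~Komiyama and M.~Imaizumi. High-dimensional contextual bandit problem without sparsity. \emph{NeurIPS}, 2023. arXiv:2306.11017.
\bibitem[Li et~al.(2010)]{li2010} L.~Li, W.~Chu, J.~Langford, and R.~Schapire. A contextual-bandit approach to personalized news article recommendation. \emph{WWW}, 2010.
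\bibitem[Li et~al.(2023)]{lzl2023} Y.~Li, H.~Zhang, and Q.~Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809, 2023.
\bibitem[Liang et~al.(2020)]{lrz2020} T.~Liang, A.~Rakhlin, and X.~Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. \emph{COLT}, 2020.
\bibitem[Oliveira(2016)]{o2016} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.
\bibitem[Patil et~al.(2022)]{pkwr2022} P.~Patil, A.~K. Kuchibhotla, Y.~Wei, and A.~Rinaldo. Mitigating multiple descents: A model-agnostic framework for risk monotonization. arXiv:2205.12937, 2022.
\bibitem[Rakhlin and Zhai(2019)]{rz2019} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem[Tsigler and Bartlett(2023)]{tb2023} A.~Tsigler and P.~Bartlett. Benign overfitting in ridge regression. \emph{JMLR}, 24, 2023.
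\end{thebibliography}

\appendix

\section{Limitations}
\begin{itemize}
\item \textbf{Class of algorithms:} The lower bounds concern EtC with the interpolator and a deterministic exploration length. They are not minimax bounds over all policies, and they do not cover data-dependent stopping rules.
\item \textbf{Extremal distributions:} The upper bounds use specially built distributions. They show that the lower bounds are sharp, not that typical contexts attain them.
\item \textbf{Dependent arms:} For dependent arms, our regret lower bounds need Assumption \ref{as:kurt} or a compact support excluding the origin.
\end{itemize}

\section{Comparison with Earlier Bounds on Interpolation}
\citet{ki2023} optimize the exploration length for a given sequence of covariances. Here the distribution is optimized too, under the constraint that it is the same for all $T$. The variance lower bounds of \citet{bllt2020} and \citet{tb2023} assume independent coordinates. We borrow their coordinatewise expansion and their split of the spectrum, and remove independence by averaging over blocks.

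The closest precursor of Theorem \ref{thm:width} that we know is the distribution-free bound of \citet{h2021} on the peak at $N=p$. That bound vanishes when $p=\infty$. Separated spectral levels are a known source of multiple descent \citep{bm2022}, and \citet{cmbk2021} design peaks as a function of the dimension. Choosing the best subsample size, as in Corollary \ref{cor:third}, is the risk monotonization of \citet{pkwr2022}. Our tree uses narrow spikes in the spirit of \citet{hhls2023}, whose kernels change with the sample size.

\section{Proofs on Estimation Error}\label{app:risk}

\subsection{Proof of Proposition \ref{prop:gauss}}

\begin{lemma}\label{lem:split}
Split $\mH$ orthogonally into a head and a tail, and write $x_0=(h,g)$ and $\bX=(\bH,\Gamma)$. Let $\Pi$ project onto the row space of $\Gamma$. If $\bH^\top w^\circ=h$, then
\[
s_N\le\|g-\Gamma^\top w^\circ\|^2,\qquad \|\Gamma^\top w_N\|\le\|\Gamma^\top w^\circ\|+2\|\Pi g\|.
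\]
\end{lemma}
\begin{proof}
By the optimality of $w_N$, we have $\|g-\Gamma^\top w_N\|^2\le s_N\le\|g-\Gamma^\top w^\circ\|^2$. Subtracting $\|g-\Pi g\|^2$ gives $\|\Pi g-\Gamma^\top w_N\|\le\|\Pi g-\Gamma^\top w^\circ\|$. Now apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let the head be the first $j$ eigenspaces, of total dimension $d\le2m_j$, and put $M=m_{j+1}$. The tail has trace $\tau\le2/M$ and largest eigenvalue $M^{-2}$.

The least singular value of an $N\times M$ standard Gaussian matrix is at least $\sqrt M-\sqrt N-y$ with probability at least $1-e^{-y^2/2}$ \citep{ds2001}. Taking $y=\sqrt M/4$ shows that $\mG=\{\Gamma\Gamma^\top\succeq I/(4M)\}$ fails with probability at most $e^{-M/32}\le32/M$.

Take $w^\circ=\bH(\bH^\top\bH)^{-1}h$, which is independent of $(\Gamma,g)$. The mean of the inverse Wishart law gives $\E\|w^\circ\|^2=d/(N-d-1)\le4m_j/N$. Hence
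\[
\E\|\Gamma^\top w^\circ\|^2\le\frac{4\tau m_j}{N},\qquad \E\|\Pi g\|^2\le\frac N{M^2},\qquad \E s_N\le2\tau.
\]
On $\mG$ we have $\|w_N\|^2\le4M\|\Gamma^\top w_N\|^2$, so Lemma \ref{lem:split} yields \eqref{eq:gauss}.

Given $n$, choose $j$ with $m_j\le n^{2/3}<m_{j+1}$ and put $N=n\wedge\lfloor\sqrt{m_jm_{j+1}}\rfloor$. For large $n$ this pair is admissible, and
\[
m_j/N+N/m_{j+1}\le n^{-1/3}+3\sqrt{m_j/m_{j+1}}.
\]
If $m_{j+1}\ge n^{4/3}$, the square root is at most $n^{-1/3}$. Otherwise $\omega(n)\ge m_j$, and it is at most $\omega(n)n^{-1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}
We use the following consequence of the main theorem of \citet{o2016}. There is an absolute constant $C_0$ with this property: if $Z\in\R^{N\times d}$ has i.i.d.\ rows with second moment $I$ that satisfy Assumption \ref{as:kurt}, and $N\ge C_0\kappa d$, then $Z^\top Z\succeq(N/2)I$ with probability at least $0.9$.

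\begin{proof}
Let $v_i$ be the unit eigenvector for $\lambda_i$, and put $z_i=\bX v_i/\sqrt{\lambda_i}$. Then $G=\bX\bX^\top=\sum_i\lambda_iz_iz_i^\top$, and
\[
\hat V:=\E[\|w_N\|^2\mid\bX]=\sum_i\lambda_i^2\|G^{-1}z_i\|^2>0\quad\text{almost surely}.
\]
Each coordinate of $w_N$ is linear in $x_0$, so $\E[\|w_N\|^4\mid\bX]\le\kappa\hat V^2$. By the Paley--Zygmund inequality, $\Pr(\|w_N\|^2\ge\hat V/2\mid\bX)\ge1/(4\kappa)$. It remains to prove $\Pr(\hat V\ge cV_N)\ge1/2$. Positivity of $\hat V$ handles any finite set of $N$, so assume $N>\max\{r_0,2C_0\kappa\}$.

Put $k=k_N^*\wedge\lfloor N/(2C_0\kappa)\rfloor\ge1$ and $\beta_i=(1\wedge N\lambda_i/\tau_k)^2$. Since $r_{k-1}<N$, we have $\beta_k=1$. Split the indices into blocks $I_a=\{(a-1)k+1,\dots,ak\}$ for $a\ge1$.

\emph{One block.} Fix $a$, let $F=I_1\cup I_a$, and let $Z$ have columns $(z_i)_{i\in F}$. The event $\mathcal E=\{Z^\top Z\succeq(N/2)I\}$ has probability at least $0.9$. On $\mathcal E$, let $(\zeta_i)_{i\in F}$ be the columns of $Z(Z^\top Z)^{-1}$. Then $\zeta_i^\top z_i=1$ and
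\[
\zeta_i^\top G\zeta_i=\lambda_i+\eta_i,\qquad \eta_i:=\sum_{l\notin F}\lambda_l(\zeta_i^\top z_l)^2.
\]
Two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:coord}
\|G^{-1}z_i\|\ge\frac{z_i^\top G^{-1}z_i}{\|z_i\|}\ge\frac1{\|z_i\|(\lambda_i+\eta_i)}.
\end{equation}
For $i\ne l$, the product $z_i^\top z_l$ is a sum of $N$ independent centered terms, each of variance at most $\kappa$. Therefore
\[
\E\Big[\sum_{i\in F}\eta_i;\mathcal E\Big]\le\frac4{N^2}\sum_{l\notin F}\lambda_l\,\E\|Z^\top z_l\|^2\le\frac{8\kappa k\tau_k}{N}.
\]
Call block $a$ \emph{good} if $\mathcal E$ holds, $\sum_{i\in I_a}\eta_i\le80\kappa k\tau_k/N$, and $\sum_{i\in I_a}\|z_i\|^2\le10kN$. By Markov's inequality, this has probability at least $0.7$. In a good block, at least half of the indices have both $\eta_i\le320\kappa\tau_k/N$ and $\|z_i\|^2\le40N$. By \eqref{eq:coord}, the block contributes at least $c_\kappa k\beta_{ak}/N$ to $\hat V$.

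\emph{All blocks.} Give block $a$ the weight $\beta_{ak}$, and let $B=\sum_a\beta_{ak}\in[1,\infty)$. By Markov's inequality, the blocks that are not good have total weight at most $0.6B$ with probability at least $1/2$. On that event, $\hat V\ge0.4c_\kappa kB/N$.

If $k<k_N^*$, then $kB/N\ge1/(4C_0\kappa)$. If $k=k_N^*$, monotonicity of $\beta_i$ gives $kB\ge\sum_{i>k}\beta_i=N^2/R_k$. Together with $kB\ge k$, this gives $kB/N\ge V_N/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}

\begin{lemma}\label{lem:orth}
Let $J,L$ be disjoint finite sets, and let $(u_i)_{i\in J\cup L}$ be linearly independent unit vectors. Let $P$ project onto the span of $(u_l)_{l\in L}$. Declare any $b$ indices bad and the others good. Let $F$ be the sum of $\ip{u_i}{u_l}^2$ over ordered pairs of distinct good indices. Then
\[
\sum_{i\in J}\|Pu_i\|^2\le\tfrac32(F+b).
\]
\end{lemma}
\begin{proof}
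Let $A$ and $B$ be the sums of $u_iu_i^\top$ over the good indices of $L$ and $J$, respectively. Let $P_A,P_B$ project onto their ranges. The nonzero eigenvalues of $A$ and $B$ are those of the corresponding Gram matrices, so
\[
F=\|A-P_A\|_F^2+\|B-P_B\|_F^2+2\tr(AB).
\]
The operators $P$ and $A$ commute. Put $M=((P-A)_+)^2$. Then $0\preceq M\preceq I$ and $\tr M\le\|A-P_A\|_F^2+b_L$, where $b_L$ counts the bad indices of $L$. Since $1\le2y+(1-y)_+^2$ for $y\ge0$, we have $P\preceq2A+M$. Thus
\begin{align*}
\tr(PB)&\le2\tr(AB)+\tr(MP_B)+\tr(M(B-P_B))\\
&\le2\tr(AB)+\tfrac32\tr M+\tfrac12\|B-P_B\|_F^2\ \le\ \tfrac32(F+b_L).
\end{align*}
Each bad index of $J$ adds at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
For a finite index set $S$ and $i\notin S$, write
\[
x_i=\sum_{l\in S}\alpha_{il}^Sx_l+y_i^S,\qquad y_i^S\perp x_l\ \ (l\in S),
\]
and let $\alpha_i^S=(\alpha_{il}^S)_{l\in S}$. Thus $w_N=\alpha_0^{[N]}$ and $s_N=\|y_0^{[N]}\|^2$. We write $S+l$ and $S-l$ for adding and removing an index. For distinct $i,l\notin S$, one Gram--Schmidt step gives the classical identities
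\begin{equation}\label{eq:gs}
\alpha_{il}^{S+l}=\frac{\ip{y_i^S}{y_l^S}}{\|y_l^S\|^2},\qquad
\alpha_i^{S+l}\big|_S=\alpha_i^S-\alpha_{il}^{S+l}\alpha_l^S.
\end{equation}

\emph{Step 1: sample sizes below $N$.} Let $m<N$ and $I=\{0,\dots,N\}$. Abbreviate $\alpha_i=\alpha_i^{I-i}$ and $y_i=y_i^{I-i}$, and put $u_i=y_i/\|y_i\|$. These vectors form a rescaled dual basis of $(x_i)_{i\in I}$. For $i\ne l$,
\[
\ip{y_i}{y_l}=-\alpha_{il}\|y_l\|^2=-\alpha_{li}\|y_i\|^2,
\]
so $\ip{u_i}{u_l}^2=\alpha_{il}\alpha_{li}\le(\alpha_{il}^2+\alpha_{li}^2)/2$. Declare $i$ bad if $\|\alpha_i\|>1$. Then $F+b\le\sum_{i\in I}(1\wedge\|\alpha_i\|^2)$, whose mean is $(N+1)U_N$.

Take $J=\{0,\dots,m\}$ and $L=I\setminus J$. Within the span of $(x_i)_{i\in I}$, the span of $(u_l)_{l\in L}$ is the orthogonal complement of $(x_i)_{i\in J}$. For $i\in J$, the vector $u_i$ is orthogonal to every $x_l$ with $l\in J-i$. Hence $u_i-Pu_i$ is the projection of $u_i$ onto $y_i^{J-i}$. Since $\ip{u_i}{y_i^{J-i}}=\ip{u_i}{x_i}=\|y_i\|$, we obtain
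\[
\|Pu_i\|^2=1-\|y_i\|^2/\|y_i^{J-i}\|^2.
\]
This has mean $D(m,N)$. Lemma \ref{lem:orth} gives
\begin{equation}\label{eq:back}
D(m,N)\le\frac32\cdot\frac{N+1}{m+1}\,U_N\le\frac{3N}{2m}\,U_N.
\end{equation}

\emph{Step 2: sample sizes above $N$.} Now let $S=[N-1]$. For $i\notin S$, put $u_i=y_i^S/\|y_i^S\|$, and declare $i$ bad if $\|\alpha_i^S\|>1$.

Suppose that $\|\alpha_0^{S+N}\|$ and $\|\alpha_N^{S+0}\|$ are both at most $1/2$. By \eqref{eq:gs}, $\|\alpha_0^S\|\le\frac12+\frac12\|\alpha_N^S\|$, and the same holds with $0$ and $N$ exchanged. Both indices are then good. Markov's inequality gives
\begin{equation}\label{eq:bad}
\Pr(0\text{ is bad})\le2\Pr(\|w_N\|>1/2)\le8U_N.
\end{equation}

Next write $\alpha=\alpha_0^{[N]}$, with coordinates $\alpha_l$, and let
\[
\Lambda=\{l\in[N]:\|\alpha_0^{[N]-l}\|\le1,\ \|\alpha_l^{[N]-l}\|\le1\}.
\]
For $l\in\Lambda$, \eqref{eq:gs} gives $\|\alpha\|\le1+2|\alpha_l|$. If $\|\alpha\|>3$, this forces $|\alpha_l|\ge\|\alpha\|/3$, so $|\Lambda|\le9$. In all cases,
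\[
\sum_{l\in\Lambda}(1\wedge\alpha_l^2)\le9\wedge\|\alpha\|^2\le9\,(1\wedge\|\alpha\|^2).
\]
By \eqref{eq:gs}, $\ip{u_0}{u_N}^2=\alpha_{0N}^{S+N}\alpha_{N0}^{S+0}$. This product is at most one, so it is at most $(1\wedge(\alpha_{0N}^{S+N})^2)+(1\wedge(\alpha_{N0}^{S+0})^2)$. Also, $0$ and $N$ are both good exactly when $N\in\Lambda$. By exchangeability,
\begin{equation}\label{eq:pair}
\E[\ip{u_0}{u_N}^2;\ 0,N\text{ good}]\le2\,\E[1\wedge\alpha_N^2;\ N\in\Lambda]\le18U_N/N.
\end{equation}

Let $J,L$ be disjoint sets of $n$ indices outside $S$. For $i\in J$, we have $\|Pu_i\|^2=1-\|y_i^{S\cup L}\|^2/\|y_i^S\|^2$. By \eqref{eq:bad} and \eqref{eq:pair}, $\E b\le16nU_N$ and $\E F\le72n^2U_N/N$. Lemma \ref{lem:orth} gives
\begin{equation}\label{eq:fwd}
D(N-1,N-1+n)\le(108\,n/N+24)\,U_N.
\end{equation}

\emph{Step 3: conclusion.} The function $D$ increases with its interval. It is subadditive over adjacent intervals, since $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$. Use \eqref{eq:fwd} with $n=2m$, together with \eqref{eq:back} if $m<N$. Then
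\[
D(m,2m)\le\Big(\frac{3N}{2m}+\frac{216m}{N}+24\Big)U_N\le250\max\Big\{\frac Nm,\frac mN\Big\}U_N.
\]
Finally, $x_0$ lies almost surely in the support of $\mu$, because $\mH$ is separable. Hence $0<s_n\le\min_{l\in[n]}\|x_0-x_l\|^2\to0$ almost surely. The positive ratios $s_{2m}/s_m$, over dyadic $m$, therefore have product zero. So $\sum_m(1-s_{2m}/s_m)=\infty$ almost surely, and we take expectations.
\end{proof}

\subsection{Proof of Corollary \ref{cor:third}}
\begin{proof}
The upper bound follows from Proposition \ref{prop:gauss}. For the lower bound, put $a_m=D(m,2m)/250$, $d_N=NU_N$ and $e_N=N/U_N$. Theorem \ref{thm:width} reads
\begin{equation}\label{eq:tent}
a_m\le\max\{d_N/m,\ m/e_N\}.
\end{equation}
Some $a_m$ is positive, so the same theorem gives $\inf_Nd_N>0$.

Suppose that $\min_{N\le n}U_N\le Cn^{-1/3}$ for all real $n\ge1$. We show that $a_m$ is summable over dyadic $m$, which is a contradiction. The terms with $a_m<4C/m$ are summable. For any other $m$, define $n\ge1$ by $ma_m=4Cn^{2/3}$, and pick $N\le n$ with $U_N\le Cn^{-1/3}$. Then
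\[
d_N\le ma_m/4,\qquad e_N/d_N=U_N^{-2}\ge ma_m/(4C^3).
\]
Put $m$ in class $j$ if $2^j\le d_N<2^{j+1}$, and let $E_j=\sup\{e_{N'}:d_{N'}<2^{j+1}\}$. Every $N'$ in this supremum has $d_{N'}/m<a_m$, so \eqref{eq:tent} gives $a_m\le m/e_{N'}$. Thus $E_j<\infty$, and
\[
a_m\le\min\{m/E_j,\ 4C^3\,2^{-j}E_j/m\}.
\]
The right side sums over dyadic $m$ to at most $8C^{3/2}2^{-j/2}$. The class indices are bounded below, so the sum over all classes is finite.
\end{proof}

\section{Proofs on Regret}\label{app:etc}

\subsection{Proof of Lemma \ref{lem:reg}}
\begin{proof}
(a) Any round costs at most $\sum_i\|X^{(i)}(t)\|$, so exploration costs at most $CN$. An exploitation round also costs at most the sum of the $K$ absolute prediction errors. Given the contexts, each absolute error has mean at most $\sigma\|w_N\|+\sqrt{s_N}$, by \eqref{eq:err}. Use this bound when $\mG$ holds for every arm, and the first bound otherwise.

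(b) Choose a unit vector $u$ with $\E\ip{x_0}{u}_+>0$. Set $\theta^{(1)}=u$ and all other parameters to zero. Each exploratory pull of arm 2 costs $\E\ip{x_0}{u}_+$, so $\Reg(T,N)\ge cN$. It remains to obtain the second term when $KN\le T/2$.

For any unit vector $u$, set $\theta^{(1)}=\Delta u$ and the other parameters to zero. Fix an exploitation round, and let $w^{(i)}$ be the weights of arm $i$. Given all contexts, the score of arm 2 minus that of arm 1 is Gaussian. Its mean is at least $-\Delta\|X^{(1)}(t)\|$, and its variance is $\sigma^2(\|w^{(1)}\|^2+\|w^{(2)}\|^2)$. If this difference is positive, arm 1 is not pulled, and the round costs $\Delta\ip{X^{(1)}(t)}{u}_+$. With $\varphi_u(x)=\ip xu_+\Phi(-\|x\|/\sigma)$, the expected cost is therefore at least
\[
\Delta\,\E\big[\varphi_u(X^{(1)}(t));\ \|w^{(i)}\|\ge\Delta\big]\qquad\text{for each }i\in\{1,2\}.
\]
If the two arms have independent contexts, take $i=2$ and the first choice of $u$. The expectation then factorizes. If $A$ is compact and excludes the origin, there are finitely many unit vectors $u$ with $\sum_u\varphi_u\ge c$ on $A$. Take $i=1$ and average over them.
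\end{proof}

\subsection{Proof of Theorem \ref{thm:up67}}
\begin{proof}
Apply Proposition \ref{prop:gauss} with $n=\lfloor T^{6/7}\rfloor$. Lemma \ref{lem:reg}(a) and Cauchy--Schwarz give
\[
\Reg^*(T)\le Cn+CT\omega(n)n^{-1/6}=O(T^{6/7}\omega(T)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:low67}}
\begin{proof}
Since $\mu(\{0\})=0$, inner regularity gives a compact $A\subset\mH\setminus\{0\}$ with $\mu(A^c)\le1/(16\kappa)$. Theorem \ref{thm:var} and Lemma \ref{lem:reg}(b), with $\Delta=\sqrt{cV_N}$, give
\[
\Reg(T,N)\ge c\,(N+T\sqrt{V_N}).
\]
Suppose that $\Reg^*(T)=O(T^{6/7})$. Then, for every large $T$, some $N\le CT^{6/7}$ has $V_N\le\epsilon:=CT^{-2/7}<1$. Its $k=k_N^*$ satisfies
\[
k\le\epsilon N\le C^2T^{4/7},\qquad R_k\ge N/\epsilon\ge k/\epsilon^2=kT^{4/7}/C^2.
\]
Since $R_k\ge1/\epsilon\to\infty$, we also have $k\to\infty$.

For each large integer $n$, take the largest $T$ with $C^2T^{4/7}\le n/2$. We obtain $k(n)\le n/2$ with $k(n)\to\infty$ and $R_{k(n)}\ge c\,n\,k(n)$. For $k=k(n)$, Cauchy--Schwarz gives
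\[
\tau_k-\tau_n=\sum_{k<i\le n}\lambda_i\le\tau_k\sqrt{n/R_k}\le\tau_k/\sqrt{ck}.
\]
Hence $\log(\tau_{k(n)}/\tau_n)\le Ck(n)^{-1/2}$ for all $n\ge n_0$.

Put $n\ge n_0$ in class $j$ if $2^j\le k(n)<2^{j+1}$. Each class is finite. Let $n_j$ be the largest member of a nonempty class $j$. Every member $n$ satisfies $k(n_j)<2^{j+1}\le n\le n_j$, so
\[
\sum_{n\in\text{class }j}\log\frac{\tau_{n-1}}{\tau_n}\le\log\frac{\tau_{k(n_j)}}{\tau_{n_j}}\le C2^{-j/2}.
\]
Summing over $j$ shows that $\tau_n$ stays bounded away from zero. This contradicts $\tr\Sigma<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up45}}
\begin{proof}
\emph{Construction.} Let $q_1=4$, $q_{j+1}=2^{q_j}$ and $m_j=q_j^3$. In $\R^{m_j}$, let $(e_a)$ be the standard basis and $(f_a)$ the orthonormal Hadamard basis, so that $|\ip{e_a}{f_b}|=m_j^{-1/2}$. Draw independent \emph{symbols} $c_j\in\R^{m_j}$ as follows.
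\begin{itemize}
\item With probability $1-1/q_j$, the symbol is \emph{common} and uniform on $\{e_a\}$.
\item With probability $1/q_j$, it is \emph{rare} and uniform on $\{\pm m_jf_a\}$.
\end{itemize}
Call $(c_1,\dots,c_j)$ the \emph{node} at level $j$. With orthonormal vectors $\delta_v$ indexed by nodes, define
\[
x=1\oplus\bigoplus_{j\ge1}m_j^{-2}\,\delta_{(c_1,\dots,c_{j-1})}\otimes c_j.
\]
Level $j$ has norm at most $1/m_j$. Thus $x$ is a continuous function on a product of finite sets, its support is compact, and $\|x\|\ge1$. Finitely many distinct symbol sequences have distinct nodes at some level, and their components at the next level are nonzero and orthogonal. So Assumption \ref{as:basic} holds. An independent random sign would center $x$ without changing $\|w_N\|$ or $s_N$.

Every level-$j$ node has probability at least $\pi_j=\prod_{i\le j}(2q_i^4)^{-1}$, and $\pi_j\ge q_j^{-5}$ for large $j$. Let $T$ be large, $\ell=T^{1/5}$ and $L=\log_2T$. Choose $j$ with $q_j\le\ell<q_{j+1}$, and write
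\[
q=q_j,\qquad m=m_j,\qquad Q=q_{j+1},\qquad \nu=m_{j+1}^{-2}\le1/\ell.
\]
In Lemma \ref{lem:split}, let the tail consist of the levels above $j$. By Lemma \ref{lem:reg}(a), it suffices to find $N=\tilde O(\ell^4)$ and an event $\mG$ with
\begin{equation}\label{eq:goal}
\Pr(\mG^c)+\E[\|w_N\|+\sqrt{s_N};\mG]=\tilde O(1/\ell).
\end{equation}

\emph{Case 1: $Q\ge T^2$.} Take $N=\lceil\ell^4L^7\rceil$. Since $q_{j-1}\le L$, we have $N\pi_{j-1}\ge\ell^4L^2$. So each level-$j$ node contains at least $L^2/2$ training points in expectation, and there are at most $N$ such nodes. Let $\mG$ be the event that:
\begin{itemize}
\item every level-$j$ node contains at least half its expected number of training points;
\item among $x_0,\dots,x_N$, all symbols above level $j$ are common, and the symbols $c_{j+1}$ are distinct.
\end{itemize}
Chernoff's inequality and a union bound give $\Pr(\mG^c)=O(1/T)$. On $\mG$, the $N+1$ tails are orthogonal and have the same norm, which is at most $\sqrt2\nu$. Lemma \ref{lem:split} gives $\|w_N\|\le\|w^\circ\|$ and $s_N\le2\nu^2(1+\|w^\circ\|^2)$.

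Let $v$ be the level-$(j-1)$ node of $x_0$. Let $\bar w(c)$ be the uniform probability vector on the training points in node $(v,c)$. These vectors have disjoint supports. On $\mG$, their squared norms are at most $4m/\ell^4$ for common $c$ and at most $4q^4/\ell^4$ for rare $c$.

If the test symbol $c_j$ is rare, take $w^\circ=\bar w(c_j)$. If it equals $e_a$, put $\bar e=m^{-1}\sum_be_b$ and take
\[
w^\circ=\frac1m\sum_b\bar w(e_b)+\sum_b\frac{\ip{e_a-\bar e}{f_b}}{2m}\big(\bar w(mf_b)-\bar w(-mf_b)\big).
\]
These weights sum to one, and they combine the level-$j$ symbols into $\bar e+(e_a-\bar e)=e_a$. Hence $\bH^\top w^\circ=h$. Moreover, $\|w^\circ\|^2\le4/\ell^4+2q^4/(m^2\ell^4)\le6/\ell^4$. The test symbol is rare with probability $1/q$, so
\[
\E[\|w_N\|;\mG]\le\frac{\sqrt6}{\ell^2}+\frac1q\cdot\frac{2q^2}{\ell^2}=O(1/\ell).
\]
Also $s_N\le10\nu^2$ on $\mG$. This proves \eqref{eq:goal}.

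\emph{Case 2: $Q<T^2$.} Now $q<2L$, so $\pi_j\ge(2L)^{-5}$. Take $N=\lfloor\ell^2/4\rfloor$. Let $S$ be the set of training points that share the level-$j$ node of $x_0$ and have a common symbol $c_{j+1}$. Let $\mG$ be the event that:
\begin{itemize}
\item[(i)] among $x_0,\dots,x_N$, all symbols above level $j+1$ are common, and the symbols $c_{j+2}$ are distinct;
\item[(ii)] the test symbol $c_{j+1}$ is common and differs from every training symbol $c_{j+1}$;
\item[(iii)] at most $\ell$ training symbols $c_{j+1}$ are rare, and no two of those are parallel;
\item[(iv)] $|S|\ge N\pi_j/4$.
\end{itemize}
Their failure probabilities are at most $O(N^22^{-\ell})$, $Q^{-1}+NQ^{-3}$, $(e/4)^\ell+N^2Q^{-5}$ and $e^{-N\pi_j/16}$, respectively. Thus $\Pr(\mG^c)=O(1/\ell)$.

Work on $\mG$, and group the training points by their level-$(j+1)$ node. By (i), exchanging two points of one group preserves all inner products among $x_0,\dots,x_N$. So $w_N$ is constant on each group, and the vector $W$ of its group totals satisfies $\|w_N\|\le\|W\|$.

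Normalize the level-$(j+1)$ component of each group to unit length. Two common groups are orthogonal, and so are two rare groups. The block of inner products between the two kinds has squared Frobenius norm at most $N\ell/Q^3\le1/4$. The Gram matrix of these unit vectors is therefore at least $I/2$. Each component had norm at least $\nu$, so
\[
\|\Gamma^\top w_N\|^2\ge\nu^2\|W\|^2/2\ge\nu^2\|w_N\|^2/2.
\]
By (ii), the level-$(j+1)$ component of $x_0$ is orthogonal to all common groups. Its inner product with each normalized rare group is at most $\nu Q^{-3/2}$ in absolute value. By (i), its higher levels are orthogonal to the whole sample. Hence $\|\Pi g\|^2\le2\nu^2\ell/Q^3\le2\nu^2/\ell^2$.

Let $w^\circ$ be uniform on $S$, with group totals $W^\circ$. Then $\bH^\top w^\circ=h$ and $\|\Gamma^\top w^\circ\|^2\le2\nu^2\|W^\circ\|^2$. Lemma \ref{lem:split} gives, on $\mG$,
\[
\|w_N\|\le2\|W^\circ\|+4/\ell,\qquad \sqrt{s_N}\le3\nu.
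\]
Conditionally on $S$ alone, the symbols $c_{j+1}$ of its members are independent and uniform on $Q^3$ values. So $\E[\|W^\circ\|^2\mid S]\le1/|S|+Q^{-3}$. By (iv), $\E[\|W^\circ\|^2;\mG]=\tilde O(\ell^{-2})$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low45}}
\begin{proof}
Put $\psi_N=\sup_{0<\Delta\le1}\Delta\,\Pr(\|w_N\|\ge\Delta)$. Under either hypothesis, Lemma \ref{lem:reg}(b) applies with $\mu(A)=1$. Hence $\Reg(T,N)\ge c(N+T\psi_N)$. We bound $\psi_N$ in two ways.

First,
\[
U_N=\int_0^12\Delta\,\Pr(\|w_N\|\ge\Delta)\,d\Delta\le2\psi_N.
\]
In particular, $\psi_N>0$ for every $N$, by Theorem \ref{thm:width}.

Second, fix a unit vector $u$ with $\Pr(\ip{x_0}u\ne0)>0$. We have
\[
|\ip{x_0}u|\le\|w_N\|\,\|\bX u\|+\sqrt{s_N}.
\]
Here $s_N\to0$ almost surely and $\E\|\bX u\|^2\le CN$. So, for large $N$, we have $\|w_N\|\ge cN^{-1/2}$ with probability at least $c$. After decreasing $c$, it follows that $\psi_N\ge cN^{-1/2}$ for all $N$.

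Let $m$ be large and dyadic, and put $T=\lceil m^{5/3}\rceil$. There are three ranges of $N$.
\begin{itemize}
\item If $N\le m^{2/3}$, the second bound gives $T\psi_N\ge cm^{4/3}$.
\item If $m^{2/3}<N<m^{4/3}$, the first bound and Theorem \ref{thm:width} give $T\psi_N\ge D(m,2m)\,m^{4/3}/500$.
\item If $N\ge m^{4/3}$, exploration alone costs $cm^{4/3}$.
\end{itemize}
Thus $\Reg^*(T)\ge cD(m,2m)\,T^{4/5}$. Since $\sum_jD(2^j,2^{j+1})=\infty$, the sequence $j^2D(2^j,2^{j+1})$ is unbounded. This proves the theorem.
\end{proof}

\end{document}
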